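# Linear Equilibria of Aggregative LQG Games with Delayed Neighbor Observations: A Square-Root Law and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field games let agents react to the population mean, although a fish in a school sees only where it stands relative to a few neighbors. We study $N$ scalar integrator agents on a vertex-transitive network. Each tracks the global empirical mean under a long-run average quadratic cost. Each observes only its offset from the mean of its neighbors, at discrete instants, with delay and with link noise. We characterize exactly the Nash equilibria in which all agents use one linear time-invariant rule that is stable and remains so when its gain is reduced. Deviations are unrestricted, and no private information is discarded. Such equilibria exist under a spectral condition satisfied by all tori, hypercubes and complete graphs. In every such equilibrium the cost per agent is of order $D\sqrt R$, where $D$ is the lag and $2R$ is the mean effective resistance of the network. On the infinite lattice $\mathbb Z^d$, a linear mean field equilibrium exists if and only if $d\ge3$. On planar tori a cooperative rule with the same observations has bounded cost, so the growth of the equilibrium cost there is due to incentives.

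## 1. Introduction

What an agent can achieve in a large population depends on what it observes. In mean field games (MFGs), the population statistic is usually observed or computed in advance from a common prior (Huang et al., 2007; Lasry and Lions, 2007; Huang and Zhou, 2020). Rajabali et al. (2026) instead let the global mean be reported at discrete instants with delay. To avoid an infinite regress of beliefs, they require agents to ignore private information when predicting it. They present their model as a step toward a harder question. Can a mean field equilibrium set in when agents, like fish in a school, see only their neighbors, late and imperfectly?

Three lines of work bear on this question. In network control, the feedback rule is imposed by a designer. Memoryless consensus with relative measurements then leaves a dispersion proportional to the mean effective resistance (Xiao et al., 2007; Bamieh et al., 2012). One extra controller state per node does not change this scaling on lattices (Tegling et al., 2019). In network games, Lacker and Soret (2022) solve a flocking model on transitive graphs, with local costs and with all states observed. In social learning, Frongillo et al. (2011) and Dasaratha et al. (2023) study stationary linear equilibria in which myopic agents with finite memory estimate an exogenous moving state from private signals and neighbors' actions.

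When the observed signals are endogenous and the agents look ahead, each must forecast the forecasts of the others (Townsend, 1983). Frequency-domain methods solve some models of this kind with negligible agents (Kasa, 2000), but a finite-state solution need not exist (Huo and Takayama, 2024). For finitely many linear-quadratic-Gaussian (LQG) players, Babichenko (2026) expresses equilibrium as a fixed point in impulse responses and computes it numerically. These results do not say how equilibrium performance depends on the size and shape of a sparse network.

In this paper we answer the question for pure crowd following on fixed symmetric networks, within the class of symmetric linear equilibria. The agents have no absolute position sensor. With one, they could all track a prearranged point without looking at each other.

**Contributions.** The finite-population results concern vertex-transitive networks and the linear rules of Definition 2.

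(i) *Exact equilibrium equations.* The regress of beliefs reduces to one boundary condition for one analytic function, together with one scalar equation. Each agent applies a regulator gain to its Bayesian predictor of its distance from the global mean (Propositions 1 and 2).

(ii) *Existence of a Nash equilibrium.* An equilibrium exists for every lag, noise level and control weight, under a spectral condition that holds on all tori (Theorem 1).

(iii) *A square-root law.* Every equilibrium in the class has cost of order $D\sqrt R$, with constants independent of the network and the lag (Theorem 2).

(iv) *Onset of mean field equilibria.* A linear mean field equilibrium exists on $\mathbb Z^d$ exactly when $d\ge3$ (Theorem 3). Cooperating agents keep a bounded cost already on two-dimensional tori.

Section 2 defines the game. Sections 3 and 4 derive and solve the equilibrium equations. Section 5 evaluates performance, Section 6 treats lattices, and Section 7 concludes.

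## 2. Definition of the Game

Consider $N\ge2$ identical agents with scalar dynamics
$$dx_i=b\,u_i\,dt+\sigma\,dw_i,\qquad x_i(0)=0,$$
where $b\ne0$, $\sigma>0$, and the $w_i$ are independent standard Wiener processes. The network is a symmetric, irreducible, stochastic matrix $P$ with zero diagonal. It is *vertex-transitive*: the permutations that commute with $P$ act transitively on the agents. Put $L=I-P$.

At $t_j=j\Delta t$, $j\ge1$, the offset of agent $i$ from its local mean is recorded:
$$y_i(j)=x_i(t_j)-\sum_{i'}P_{ii'}x_{i'}(t_j)+v_i(j).$$
This report reaches agent $i$ alone, at time $t_{j+D-1}$, where $D\ge1$. The agent observes nothing else. The timing in Rajabali et al. (2026) is $D=2$.

The noise arises on the links, whose two ends share one reading. Precisely, $v_i=\sum_{i'}\sqrt{P_{ii'}}\,\varepsilon_{ii'}$ with $\varepsilon_{ii'}=-\varepsilon_{i'i}$. These variables are centered Gaussians of variance $\nu\sigma^2\Delta t$, $\nu\ge0$. They are independent across links and times, and independent of the $w_i$.

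Let $\bar x^N$ be the empirical mean and $e_i=x_i-\bar x^N$. Agent $i$ pays $ru_i^2$ per unit time and $q\Delta t\,e_i(t_j)^2$ at each sampling instant, with $q,r>0$. It minimizes its long-run average cost.

Between sampling instants, a constant control is the cheapest way to produce a given displacement. From now on $u_i(j)$ denotes the controlled displacement over $[t_{j-1},t_j]$, and lengths are measured in units of $\sigma\sqrt{\Delta t}$. The game becomes
$$x(j)=x(j-1)+u(j)+w(j),\qquad y(j)=Lx(j)+v(j),\tag{1}$$
$$J_i=\limsup_{\tau\to\infty}\frac1\tau\sum_{j=1}^{\tau}\mathbb E\big[e_i(j)^2+\rho\,u_i(j)^2\big],\qquad \rho=\frac{r}{qb^2\Delta t^2}.\tag{2}$$
Here $w$ and $v$ are independent Gaussian white noises with covariances $I$ and $\nu L$.

**Definition 1.** A *strategy* of agent $i$ specifies each $u_i(j)$ as a measurable function of $\{y_i(l):l\le j-D\}$, with finite second moment. A profile is a *Nash equilibrium* if no agent can lower its cost (2) by changing to another strategy.

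Let $\mu$ be the uniform distribution on the $N-1$ nonzero eigenvalues of $L$, counted with multiplicity. They lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,2]$. Set
$$\eta=1-\frac1N,\qquad \bar\lambda=\int\lambda\,d\mu=\frac1\eta,\qquad R=\int\frac{d\mu}{\lambda}.$$
With conductances $P_{ii'}$, the mean effective resistance between distinct nodes is $2R$.

We write $z$ for the lag operator and for the complex variable, $\mathbb D$ for the open unit disk, and $\mathbb T$ for its boundary. "Holomorphic on $\overline{\mathbb D}$" means holomorphic in a neighborhood of it.

**Definition 2.** A *linear rule* is a real power series $\kappa(z)=\sum_{l\ge D}\kappa_lz^l$, used as $u_i=-\kappa y_i$. It is *admissible* if it is meromorphic on $\overline{\mathbb D}$ and, for every $\lambda\in(0,\lambda_{\max}]$, the functions
$$\frac1{1-z+\lambda\kappa},\qquad\frac{\kappa}{1-z+\lambda\kappa}$$
are holomorphic on $\overline{\mathbb D}$. An *equilibrium rule* is an admissible rule whose use by all agents is a Nash equilibrium.

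**Remark 1.** Admissibility says that the disagreement dynamics are exponentially stable, and remain so when the common gain is multiplied by any factor in $(0,1]$. The rule may have infinite memory or integral action. The restriction applies to the equilibrium rule only. A deviating agent may use any strategy of Definition 1.

## 3. Equilibrium Equations

For an admissible rule, put
$$\zeta=\frac{1-z}{\kappa},\qquad s=2-z-\frac1z=-\frac{(1-z)^2}{z}.$$
Admissibility is equivalent to requiring that $\zeta(1)=0$ and that $\zeta$ omit $[-\lambda_{\max},0)$ on $\overline{\mathbb D}$. The function $s$ maps $\mathbb D$ conformally onto the complement of $[0,4]$ in the Riemann sphere. On $\mathbb T$ it equals $|1-z|^2$.

The signals $e,u,y$ have no component along the constant vector. Along an eigenvector of $L$ with eigenvalue $\lambda\neq0$, equation (1) gives
$$u=-\frac{\lambda w+(1-z)v}{\zeta+\lambda},\qquad e=\frac{w+u}{1-z},\qquad y=-\frac u\kappa.\tag{3}$$
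Define
$$T=\int\frac{\lambda\,d\mu}{\zeta+\lambda},\qquad M_0=\int\frac{\lambda^2\,d\mu}{|\zeta+\lambda|^2},\qquad M=\int\frac{\lambda^2+\nu\lambda s}{|\zeta+\lambda|^2}\,d\mu,$$
the last on $\mathbb T$ only. The function $T$ is holomorphic on $\overline{\mathbb D}$, with $T(0)=0$ and $T(1)=1$. On $\mathbb T$ we have $|T|^2\le M_0\le M$.

The function $T$ is real only where $\zeta$ is real or infinite. Since $\zeta$ omits $[-\lambda_{\max},0)$,
$$T(z)\in\mathbb R\ \Longrightarrow\ T(z)\le1.\tag{4}$$

For stationary sequences $a,a'$, let $S(a,a')$ be the function on $\mathbb T$ whose $l$-th Fourier coefficient is $\mathbb E[a(j)a'(j-l)]$. By transitivity, every function of $L$ has constant diagonal. Hence the steady-state spectra of a single agent are
$$S(u,u)=\eta M,\qquad S(u,e)=\eta\,\frac{M-T}{1-\bar z},\qquad S(e,e)=\eta\,\frac{1-2\operatorname{Re}T+M}{s}.\tag{5}$$

**Lemma 1.** *Let $\kappa$ be admissible, and set*
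$$Q=\eta(1-T)+\rho s(1-\eta T),\qquad X=MQ-\eta T(1-T)\quad\text{on }\mathbb T.$$
*If $\kappa$ is an equilibrium rule, then both $X$ and $z^DX/((1-z)^2\kappa)$ extend holomorphically to $\overline{\mathbb D}$. Conversely, if the second function so extends and $\kappa$ has no pole in $\overline{\mathbb D}$, then $\kappa$ is an equilibrium rule.*

*Proof.* Let agent $i$ deviate, and mark the resulting signals by primes. Put $\delta=u_i'+\kappa y_i'$. By linearity, $y_i'-y_i$ is a fixed causal filter of $\delta$. By induction on $j$, deviations therefore correspond exactly to square-integrable variables $\delta(j)$ that depend on the undisturbed reports $y_i(l)$, $l\le j-D$.

Taking the reactions of all other agents into account,
$$e_i'=e_i+g\delta,\qquad u_i'=u_i+h\delta,\qquad g=\eta\,\frac{1-T}{1-z},\quad h=1-\eta T.$$
The total cost up to time $\tau$ thus changes by
$$2\sum_{j\le\tau}\mathbb E[\delta(j)\xi_\tau(j)]+\sum_{j\le\tau}\mathbb E\big[(g\delta)(j)^2+\rho(h\delta)(j)^2\big],\tag{6}$$
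where
$$\xi_\tau(j)=\sum_{l=0}^{\tau-j}\big(g_le_i(j+l)+\rho h_lu_i(j+l)\big).$$
Let $\xi$ be the steady-state version of $\xi_\infty$. By (5),
$$S(u,\xi)=gS(u,e)+\rho hS(u,u)=\frac{\eta X}{s},\qquad z^{D-1}S(y,\xi)=\frac{\eta z^DX}{(1-z)^2\kappa}.\tag{7}$$

In equilibrium, take $\delta(j)=\epsilon u_i(j-l)$ with $l\ge0$, or $\delta(j)=\epsilon y_i(j-l)$ with $l\ge D$. Letting $\epsilon\to0$ with either sign shows that $\xi(j)$ is uncorrelated with all these variables. So $S(u,\xi)/z$ and $z^{D-1}S(y,\xi)$ have no negative Fourier coefficients. Their coefficients decay exponentially, which gives the two extensions.

Conversely, the second extension says that $\xi(j)$ is uncorrelated with $y_i(l)$ for $l\le j-D$. Put $A=\sum_{j\le\tau}\mathbb E\,\delta(j)^2$. Appendix A shows that the first term of (6) is then at least $-C\sqrt A$, with $C$ independent of $\tau$ and $\delta$. Since $h-(1-z)g=1/N$, the second term is at least $cA$ for a constant $c>0$. So (6) is bounded below uniformly in $\tau$, and no deviation lowers (2). ∎

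## 4. Analysis of the Equilibrium Equations

### 4.1 Characterization

For $\hat\rho>0$, define $k\in(0,1)$ by $\hat\rho k^2=1-k$, and put $z_0=1-k$. The number $k$ is the optimal gain of a fully informed regulator with control weight $\hat\rho$. We have
$$1+\hat\rho s=\frac{(1-z_0z)(1-z_0/z)}{k^2}.\tag{8}$$
The central condition is
$$M=\frac1{1+\hat\rho s}\quad\text{on }\mathbb T.\tag{9}$$

**Lemma 2.** *Let $\kappa$ be admissible and satisfy (9). Then $M_0<1$ on $\overline{\mathbb D}\setminus\{1\}$ and $|T(z_0)|<1/2$. The rule $\kappa$ has no pole in $\overline{\mathbb D}$ and no zero on $\mathbb T$, and $T'(1)=R/\kappa(1)\ge1$.*

*Proof.* The function $M_0$ is subharmonic. It is at most $1$ on $\mathbb T$, strictly so away from $z=1$. The maximum principle gives the first claim. As $\zeta=0$ would give $M_0=1$, the function $\zeta$ vanishes only at $z=1$.

By (8), (9) and $T(0)=0$, the maximum principle also gives $|T(z)|\le k|z|/|1-z_0z|$. Hence $|T(z_0)|\le z_0/(1+z_0)<1/2$. Also $T(z)\le z$ on $(0,1)$, so $T'(1)\ge1$. Since $T'(1)=-R\zeta'(1)$, the zero of $\zeta$ at $1$ is simple. So $\kappa$ has no pole, and $T'(1)=R/\kappa(1)$. Finally, $M>0$ shows that $\zeta$ is finite on $\mathbb T$, so $\kappa$ does not vanish there. ∎

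**Proposition 1.** *An admissible rule $\kappa$ is an equilibrium rule if and only if, for some $\hat\rho>0$:*

*(a) $\kappa/z^D$ is holomorphic and zero-free on $\overline{\mathbb D}$;*

*(b) condition (9) holds;*

*(c) $\displaystyle\hat\rho=\rho\Big(1+\frac1{(N-1)(1-T(z_0))}\Big)$.*

*In that case $\rho<\hat\rho<\rho\,(N+1)/(N-1)$.*

*Proof.* Let $\kappa$ be an equilibrium rule. We first count the zeros of
$$Q=\eta+\rho s-\eta(1+\rho s)T.$$
If $s\ge0$ and $Q$ is real, then $T$ is real, and (4) gives $Q\ge(1-\eta)\rho s\ge0$. So for $\epsilon>0$, the curve $(Q+\epsilon)(\mathbb T)$ avoids $(-\infty,0]$ and has winding number zero. The only pole of $Q$ is a simple one at $0$. Hence $Q+\epsilon$ has exactly one zero in $\mathbb D$. By Hurwitz's theorem, $Q$ has at most one, counted with multiplicity. The same inequality gives $Q>0$ on $(-1,0)$.

By Lemma 1, $M=(X+\eta T(1-T))/Q$ extends meromorphically to $\overline{\mathbb D}$. The extension vanishes at $0$ and has at most one pole, which is simple. On $\mathbb T$ it is real, bounded and invariant under $z\mapsto\bar z$. By reflection, it is a real rational function of $s$.

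This rational function has degree at most one, vanishes at $s=\infty$, and equals $1$ at $s=0$. Therefore $M=1/(1+\hat\rho s)$ for some real $\hat\rho\ne0$. Its pole in $\mathbb D$ is real and is the zero of $Q$, so it lies in $(0,1)$. Thus $\hat\rho>0$, and the pole is $z_0$. This proves (b). The equation $Q(z_0)=0$ is (c).

By Lemma 2, it remains for (a) to exclude a zero of $\kappa/z^D$ in $\mathbb D$. At such a point $T=0$, and Lemma 1 forces $X=0$. So $Q/(1+\hat\rho s)$ would vanish there. But the only zero and the only pole of $Q$ in $\mathbb D$ cancel in this quotient, a contradiction.

Conversely, assume (a)–(c). Then $Q(z_0)=0$, so $X=Q/(1+\hat\rho s)-\eta T(1-T)$ is holomorphic on $\overline{\mathbb D}$. By (a), the only possible pole of $z^DX/((1-z)^2\kappa)$ is $z=1$. By (7) this function is bounded on $\mathbb T$, so there is no pole. Lemma 1 now applies.

The bounds on $\hat\rho$ follow from (c) and $|T(z_0)|<1/2$. ∎

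### 4.2 The predictor and an algebraic equation

Write
$$K(s,\zeta)=\int\frac{\lambda^2+\nu\lambda s}{\zeta+\lambda}\,d\mu.$$

**Proposition 2.** *Under an equilibrium rule, in steady state,*
$$u_i(j)=-k\,\mathbb E\big[x_i(j-1)-\bar x^N(j-1)\,\big|\,y_i(l),\ l\le j-D\big].\tag{10}$$
*Moreover, there is a real polynomial $p$ of degree at most $D$ such that*
$$\zeta+(1+\hat\rho s)K(s,\zeta)=p(s)\quad\text{on }\overline{\mathbb D}\setminus\{0\}.\tag{11}$$

*Proof.* By (5),
$$S(u,u+kze)=\eta\,\frac{(z-z_0)M-kT}{z-1}.\tag{12}$$
Under (9), this becomes
$$S(u,u+kze)=\eta k\Big(\frac1{1-z_0z}-\frac{1-T}{1-z}\Big).\tag{13}$$
The right side is holomorphic on $\overline{\mathbb D}$ and vanishes at $0$. So $u_i(j)+ke_i(j-1)$ is uncorrelated with $u_i(l)$ for $l\le j$. By (a), these controls span the same closed space as the reports $y_i(l)$, $l\le j-D$. All variables are jointly Gaussian, so (10) follows.

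On $\mathbb T$ we have $\operatorname{Im}K=-M\operatorname{Im}\zeta$. By (9), the left side of (11) is therefore real on $\mathbb T$. Its only pole in $\overline{\mathbb D}$ is at $0$, and has order at most $D$. Reflection shows that it is a real polynomial in $s$ of degree at most $D$. ∎

**Remark 2.** The predictor in (10) is the true conditional expectation, and it differs from agent to agent. An agent's influence on the mean and on the beliefs of the others is fully accounted for. Its only net effect is to replace $\rho$ by $\hat\rho=\rho(1+O(1/N))$.

### 4.3 Existence

**Assumption 1.** For every $x\in(0,\lambda_{\max}]$,
$$\int\frac{\lambda^2}{(\lambda-x)^2}\,d\mu>1,$$
where the integral is $+\infty$ if $x$ is an eigenvalue.

**Remark 3.** Appendix C verifies Assumption 1 for every nearest-neighbor torus $\mathbb Z_n^d$ with $n\ge3$. It also does so for every unweighted network of degree $m\ge2$ with $\lambda_{\min}\ge1/(2m)$. This includes complete graphs, hypercubes, and vertex-transitive Ramanujan graphs of degree at least four. For $N=2$ the assumption is immediate.

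**Theorem 1.** *If Assumption 1 holds, then an equilibrium rule exists for every $\rho>0$, $\nu\ge0$ and $D\ge1$.*

*Proof.* For each $\hat\rho>0$, Appendix B constructs an admissible rule satisfying (a) and (b), such that $T(z_0)$ is continuous in $\hat\rho$. By Lemma 2, $|T(z_0)|<1/2$. The difference between the two sides of (c) therefore changes sign between $\hat\rho=\rho$ and $\hat\rho=\rho(N+1)/(N-1)$. At a zero of this difference, Proposition 1 applies. ∎

## 5. Performance Evaluation

The results of this section do not use Assumption 1. Let
$$H=\zeta(1-T)=\zeta^2\int\frac{d\mu}{\zeta+\lambda}=\zeta-\bar\lambda+\int\frac{\lambda^2\,d\mu}{\zeta+\lambda}.$$
The conformal behavior of such a function on the region $M_0<1$ is familiar from Biane's (1997) study of free convolution with a semicircle law. We borrow that idea.

**Lemma 3.** *Let $\mu$ be a probability measure on $[0,\lambda_{\max}]$ with mean $\bar\lambda\ge1$. Let $\zeta$ be meromorphic in $\mathbb D$, with a pole of order at least $D$ at $0$. Suppose that $\zeta$ omits $[-\lambda_{\max},0]$ and that $M_0<1$ in $\mathbb D$. Then*
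$$|H(z)|\ge\frac{(1-|z|^D)^2}{|z|^D},\qquad 0<|z|<1.$$

*Proof.* Since $\operatorname{Im}H=(1-M_0)\operatorname{Im}\zeta$, the function $H$ is real only where $\zeta$ is real. If $\zeta>0$, then $H>0$. If $\zeta=-x<-\lambda_{\max}$, Jensen's inequality gives
$$-H\ge\frac{x^2}{x-\bar\lambda}\ge4\bar\lambda\ge4.$$
So $-H$ omits $[0,4)$. Being an open map, it omits $[0,4]$. Hence $-H=s\circ\varphi$ for a holomorphic $\varphi:\mathbb D\to\mathbb D$ that vanishes to order at least $D$ at $0$. Schwarz's lemma gives $|\varphi(z)|\le|z|^D$, and $|H|=|1-\varphi|^2/|\varphi|$. ∎

**Theorem 2 (square-root law).** *On every vertex-transitive network, the cost $J$ of each agent under every equilibrium rule satisfies*
$$J=\eta\Big(\frac{R}{\kappa(1)}-(\hat\rho-\rho)\frac{k}{2-k}\Big)\tag{14}$$
*and*
$$\tfrac16\,D\sqrt R\ \le\ J\ \le\ C_*\,D\sqrt R,\tag{15}$$
*where $C_*^2=1+\nu+6\rho+2\sqrt{(1+2\nu)(1+12\rho)}$. The steady-state dispersion $\mathbb E\,e_i^2$ lies in $[J-\rho,J]$.*

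*Proof.* Write $T=\sum_l T_lz^l$. Since $T(1)=1$, on $\mathbb T$ we have
$$2(1-\operatorname{Re}T)=\sum_lT_l|1-z^l|^2.$$
The average of $|1-z^l|^2/s$ over $\mathbb T$ is $l$. By (9), $(1-M)/s=\hat\rho M$. Averaging (5) therefore gives
$$\mathbb E\,e_i^2+\hat\rho\,\mathbb E\,u_i^2=\eta T'(1)=\frac{\eta R}{\kappa(1)},\qquad\mathbb E\,u_i^2=\frac{\eta k}{2-k}\le1.$$
This proves (14) and the last assertion. Since $\rho<\hat\rho<3\rho$ and $\eta\ge1/2$, it also gives
$$\tfrac16T'(1)\le J\le T'(1).$$

Put $c=R/\kappa(1)^2$, so that $T'(1)=\sqrt{cR}$. It remains to show that $D^2\le c\le C_*^2D^2$.

As $z\to1$, we have $H/(1-z)^2\to c$. Lemmas 2 and 3 then give $c\ge D^2$.

For the upper bound, rewrite (11) as
$$p(s)=\bar\lambda+H+\nu sT+\hat\rho sK.$$
Letting $z\to1$ gives $p(0)=\bar\lambda$ and $p'(0)=-c+\nu+\hat\rho\bar\lambda$.

Set $B=(4+8\nu)(1+12\rho)$. On $\mathbb T$ we have $\lambda^2+\nu\lambda s\le4+8\nu$ and $M\ge1/(1+12\rho)$. So $\zeta$ is within distance $\sqrt B$ of $[-2,0]$:
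$$|\zeta|\le2+\sqrt B\quad\text{on }\mathbb T.\tag{16}$$
The Cauchy–Schwarz inequality gives $|K|^2\le(4+8\nu)M$, so $(1+\hat\rho s)|K|\le\sqrt B$. By (11), $|p|\le2+2\sqrt B$ on $[0,4]$.

Markov's inequality for polynomials states that $|p'|\le\frac12D^2\max_{[0,4]}|p|$ on $[0,4]$. Therefore
$$c\le\nu+6\rho+D^2(1+\sqrt B)\le C_*^2D^2.\qquad∎$$

**Remark 4.** The proof shows that $\kappa(1)=\sum_l\kappa_l$ is of order $\sqrt R/D$. On a poorly connected network, agents thus put a large total weight on past reports. This accumulation of data reduces the dispersion from the order $R$ of memoryless consensus to the order $\sqrt R$.

For comparison, we record what a rule of fractional-integral type achieves if all agents agree to follow it.

**Proposition 3.** *For each $\alpha\in(1,2)$ there is an admissible rule with cost at most $C\int\lambda^{-1/\alpha}d\mu$, where $C$ depends only on $\alpha,D,\rho,\nu$.*

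*Proof.* Take
$$\kappa=\epsilon z^D(1+\beta-z)^{1-\alpha},\qquad\beta=\lambda_{\min}^{1/\alpha}.$$
Then $\zeta=a/(\epsilon z^D)$, where $a=(1-z)(1+\beta-z)^{\alpha-1}$. On $\overline{\mathbb D}$ we have $|\arg a|\le\alpha\pi/2$ and $|a|\ge|1-z|^\alpha$.

Choose $r_0>0$ so that $|1-z|\le r_0$ implies $|\arg z^D|\le(2-\alpha)\pi/4$ and $|z^D|\ge1/2$. Put $\epsilon=r_0^\alpha/4$. For $|1-z|\le r_0$, the angle between $a$ and $z^D$ stays away from $\pi$. Elsewhere $|a|\ge2\epsilon\lambda$ for $\lambda\le2$. Thus
$$|a+\epsilon\lambda z^D|\ge c\,(|1-z|^\alpha+\lambda)\quad\text{on }\overline{\mathbb D},\quad 0<\lambda\le2,$$
with $c=c(\alpha,D)>0$. So the rule is admissible.

By (3), the spectrum of $e$ in mode $\lambda\ge\lambda_{\min}$, at $z=e^{i\theta}$ with $|\theta|\le\pi$, is
$$\frac{|1+\beta-z|^{2\alpha-2}+\nu\lambda\epsilon^2}{|a+\epsilon\lambda z^D|^2}\le C\,(|\theta|^\alpha+\lambda)^{-2/\alpha}.$$
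Its integral is at most $C\lambda^{-1/\alpha}$. Finally, (3) gives $\mathbb E\,u_i^2\le8\,\mathbb E\,e_i^2+2$. ∎

## 6. Lattices and the Onset of Mean Field Equilibria

On the torus $\mathbb Z_n^d$, with $N=n^d$, the eigenvalue with wave vector $\mathbf l\in(-n/2,n/2]^d$ is of order $|\mathbf l|^2/n^2$. Summing over wave vectors, Theorems 1 and 2 and Proposition 3 give the following orders of the cost for fixed $d,D,\rho,\nu$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $R$, the order for memoryless consensus (Bamieh et al., 2012) | $N$ | $\log N$ | $1$ |
| Every equilibrium rule | $\sqrt N$ | $\sqrt{\log N}$ | $1$ |
| Cooperative rule | $O(N^\epsilon)$ for any $\epsilon>0$ | $O(1)$ | $O(1)$ |

In dimensions one and two, the ratio of the best equilibrium cost to the best cooperative cost, among admissible rules, therefore tends to infinity.

We now pass to the infinite lattice $\mathbb Z^d$. Its spectral measure $\mu$ is a convolution of $d$ arcsine laws. It has mean $1$ and a density that is locally bounded below on $(0,2)$. Moreover, $\int d\mu/\lambda<\infty$ exactly when $d\ge3$.

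If a linear rule has a steady state of finite variance, its spatial averages tend to $0$. The population mean is then the constant $0$, and no single agent can move it. Each agent faces a standard LQG tracking problem with control weight $\rho$, which leads to the following definition.

**Definition 3.** A linear rule, with no admissibility requirement, is a *mean field equilibrium* on $\mathbb Z^d$ if:

(i) the impulse responses of $x_i$ to the noises are square-summable, so that a steady state of finite variance exists;

(ii) in that steady state, $u_i(j)=-k\,\mathbb E[x_i(j-1)\mid y_i(l),\ l\le j-D]$, where $k\in(0,1)$ and $\rho k^2=1-k$.

**Theorem 3.** *For any $\rho>0$, $\nu\ge0$ and $D\ge1$, a linear mean field equilibrium exists on $\mathbb Z^d$ if and only if $d\ge3$.*

*Proof.* We use standard facts on the Hardy spaces $H^p$ (Duren, 1970).

Suppose that (i) holds. Then $1/(1-z+\lambda\kappa)\in H^2$ for almost every $\lambda\in(0,2)$. So $\zeta$ is meromorphic in $\mathbb D$ and omits a dense subset of $[-2,0]$. Being an open map, it omits all of $[-2,0]$. Also
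$$\frac{1-T}{1-z}=\int\frac{d\mu}{1-z+\lambda\kappa}\in H^2.$$
Formulas (5) and (12) hold almost everywhere on $\mathbb T$, with $\eta=1$ and $e=x$.

*Necessity.* By (ii), $u_i(j)+kx_i(j-1)$ is uncorrelated with $u_i(l)$ for $l\le j$. So the function (12) lies in $zH^1$, and hence so does $(z-z_0)M$. By (8), $(1+\rho s)M$ is then a real function in $H^1$, hence a constant.

Since $S(x,x)\ge(1-\sqrt M)^2/s$ is integrable, this constant is $1$. Thus (9) holds with $\hat\rho=\rho$.

The function $M_0$ is the squared norm of a vector-valued $H^2$ function. That function vanishes at $0$ and has boundary norm at most $1$. So $M_0<1$ in $\mathbb D$, and Lemma 3 gives $|H(z)|\ge(1-z)^2$ for $0<z<1$.

By (5) and (9), $(1-\operatorname{Re}T)/s$ is integrable. The Poisson kernel at a point $z\in(0,1)$ is at most $(1-z^2)/z$ times the function $1/s$ on $\mathbb T$. Hence
$$0<1-T(z)\le C(1-z),\qquad \tfrac12<z<1.$$
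In particular $T(z)\to1$ as $z\uparrow1$, which forces $\zeta(z)\to0^+$. For $z$ near $1$,
$$\int\frac{d\mu}{\zeta(z)+\lambda}=\frac{(1-T(z))^2}{H(z)}\le C^2.$$
Letting $z\uparrow1$ gives $\int d\mu/\lambda<\infty$, so $d\ge3$.

*Sufficiency.* Let $d\ge3$. Choose an equilibrium rule on each torus $\mathbb Z_n^d$, with associated $\zeta_n$, $\mu_n$ and $\hat\rho_n$. Then $\mu_n\to\mu$ weakly and $\hat\rho_n\to\rho$. The costs are bounded, by Theorem 2.

By (16), the functions $z^D\zeta_n$ are uniformly bounded on $\overline{\mathbb D}$. By Lemma 3, their values at $0$ have modulus at least $1$.

If $\zeta_n(z)=\omega$ with $0<|z|<1$, then (11) makes $s(z)$ a root of the polynomial
$$\omega+(1+\hat\rho_ns)K(s,\omega)-p(s).$$
Its degree is at most $D+1$. Its value at $s=0$ is $H(z)$, which is nonzero by Lemma 3. So $\zeta_n$ takes each value at most $D+1$ times.

The area integrals of $|\zeta_n'|^2$ over $1/2<|z|<1$ are therefore bounded. Hence so are the sums $\sum_{l\ge1}l|c_l|^2$ of the Laurent coefficients $c_l$ of $\zeta_n$. A subsequence thus converges in $L^2(\mathbb T)$, and almost everywhere on $\mathbb T$, to a function $\zeta$. Here $z^D\zeta$ is bounded, holomorphic and nonzero at $0$.

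Put $\kappa=(1-z)/\zeta$. Each impulse response coefficient is a polynomial in $\lambda$ and finitely many coefficients of the rule. So Fatou's lemma gives (i).

Lower semicontinuity gives $M_0\le1$ almost everywhere on $\mathbb T$. But $M_0=\infty$ wherever $\zeta\in(-2,0)$, by the lower bound on the density. Also, $\zeta\in\{-2,0\}$ only on a null set. So $\zeta\notin[-2,0]$ almost everywhere on $\mathbb T$, and (9) passes to the limit. Thus (13) holds, and its right side lies in $zH^2$. Hence $u_i(j)+kx_i(j-1)$ is uncorrelated with $u_i(l)$ for $l\le j$.

It remains to compare past controls with past reports. We have $y_i(j-D)=-f(z)u_i(j)$, where $f=z^D\zeta/(1-z)$. The holomorphic function $1/\zeta$ omits a half-line, so it lies in $H^p$ for $p<1/2$. Therefore $z^D\zeta$ and $f$ are outer.

The spectrum $M$ of $u_i$ is bounded above and below, and $y_i$ has finite variance. So $f\in H^2$. By Beurling's theorem, the reports up to time $j-D$ and the controls up to time $j$ span the same closed space. This proves (ii). ∎

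## 7. Conclusion

Selfish agents who see only delayed offsets from their neighbors can sustain a linear mean field equilibrium on $\mathbb Z^d$ exactly when $d\ge3$. On finite vertex-transitive networks, every equilibrium rule has a cost proportional, up to constants, to the lag times the square root of the mean effective resistance. In the plane the observations suffice for a bounded dispersion, but no equilibrium rule achieves one.

Several questions remain open. We have not treated nonlinear, time-varying or asymmetric equilibria, such as those sustained by threats. We have not proved that the equilibrium rule is unique, and we do not know whether Assumption 1 holds on every unweighted vertex-transitive graph. Neighborhoods that change over time are the natural next step toward a real school of fish.

## Appendices

### A. The transient in Lemma 1

We show that, for some $\vartheta<1$,
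$$\big\|\mathbb E[\xi_\tau(j)\mid y_i(l),\ l\le j-D]\big\|_{L^2}\le C(\vartheta^j+\vartheta^{\tau-j}).$$
The bound used in Lemma 1 then follows from the Cauchy–Schwarz inequality.

Replacing $\xi_\tau$ by $\xi_\infty$ costs $O(\vartheta^{\tau-j})$. Each steady-state signal at time $j$ is the actual signal plus an independent term of size $O(\vartheta^j)$, generated by the noise before time $1$. The steady-state covariances vanish by hypothesis. Hence
$$\operatorname{Cov}(\xi_\infty(j),y_i(l))=O(\vartheta^{j+l}),\qquad1\le l\le j-D.$$

By (3), $y_i$ contains an independent summand that is a nonzero multiple of white noise filtered by $\lambda/(1-z+\lambda\kappa)$. This filter has a bounded causal inverse, because $\kappa$ has no pole. So the covariance matrices of $(y_i(1),\dots,y_i(l))$ are bounded below uniformly in $l$. The Gaussian conditional expectation of $\xi_\infty(j)$ therefore has norm $O(\vartheta^j)$.

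### B. Solution of the boundary condition (9)

We use the following theorem on the nonlinear Riemann–Hilbert problem (Šnirel'man, 1972; Forstnerič, 1988; Wegert, 1992).

*Let $\{\gamma_z\}_{z\in\mathbb T}$ be a smooth family of smooth Jordan curves in $\mathbb C$, each surrounding $0$. For each $f_1\in\gamma_1$ there is exactly one zero-free function $f$, holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$, with $f(1)=f_1$ and $f(z)\in\gamma_z$ for all $z\in\mathbb T$.*

*Construction.* Fix $\hat\rho>0$. For $z\in\mathbb T$, put
$$\Psi(z,\zeta)=(1+\hat\rho s)\int\frac{\lambda^2+\nu\lambda s}{|\zeta+\lambda|^2}\,d\mu.$$
By Assumption 1, $\Psi>1$ for $\zeta\in[-\lambda_{\max},0)$. Off the real axis, $\Psi$ decreases in $|\operatorname{Im}\zeta|$ with nonzero derivative. On $[0,\infty)$ and on $(-\infty,-\lambda_{\max})$ it is monotone with nonzero derivative. It tends to $0$ at infinity.

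So $\{\Psi=1\}$ is a nonsingular real-analytic Jordan curve that surrounds $[-\lambda_{\max},0)$ and meets the real axis twice. For $z=1$ it passes through $0$.

The substitution $f=z^{-D}/(\zeta+\lambda_{\max})$ turns these curves into curves $\gamma_z$ as in the theorem. Take the solution with $f(1)=1/\lambda_{\max}$. By uniqueness, it has real Taylor coefficients. The corresponding $\zeta$ satisfies (9) and $\zeta(1)=0$. Its only pole is at $0$, and has order $D$.

The equation $\Psi=1$ can be solved locally for $\bar\zeta$ as a holomorphic function of $(z,\zeta)$. So $\zeta$ continues across $\mathbb T$ by reflection.

For $0<x\le\lambda_{\max}$, the winding number of $\zeta+x$ along $\mathbb T$ does not depend on $x$. It equals $-D$ at $x=\lambda_{\max}$. By the argument principle, $\zeta+x$ has no zero in $\overline{\mathbb D}$. Hence $\kappa=(1-z)/\zeta$ is admissible, and Lemma 2 gives (a).

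*Continuity in $\hat\rho$.* Write $f=e^F$. Let $F$ range over the holomorphic functions with real coefficients that are $C^{1/2}$ on $\overline{\mathbb D}$. Regard $\Psi(z,\zeta(z))$ as an element of the space of real, even $C^{1/2}$ functions on $\mathbb T$. Near the solution it depends smoothly on $(\hat\rho,F)$. Its derivative in $F$ is $\dot F\mapsto\operatorname{Re}(a\dot F)$, where
$$a=2(1+\hat\rho s)\int\frac{\lambda^2+\nu\lambda s}{|\zeta+\lambda|^2}\cdot\frac{\zeta+\lambda_{\max}}{\zeta+\lambda}\,d\mu.$$

For fixed $z$, the ratios $(\zeta+\lambda_{\max})/(\zeta+\lambda)$ are either positive or lie in one common open half-plane bounded by the real axis. So $a$ avoids $(-\infty,0]$, and $\arg a$ is a smooth odd function on $\mathbb T$.

Write $\arg a=\operatorname{Im}\Theta$, with $\Theta$ holomorphic and with real coefficients. Then
$$\operatorname{Re}(a\dot F)=|a|e^{-\operatorname{Re}\Theta}\operatorname{Re}(e^\Theta\dot F).$$
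This map is an isomorphism, by the Schwarz formula and Privalov's theorem.

The implicit function theorem gives a local branch of solutions, continuous in $\hat\rho$. Along it $f(1)$ remains $1/\lambda_{\max}$, the only positive point of $\gamma_1$. By uniqueness, this branch consists of the solutions constructed above. Hence $T(z_0)$ is continuous in $\hat\rho$.

### C. On Assumption 1

Let the network be unweighted, of degree $m\ge2$, so that $P$ is the adjacency matrix divided by $m$. Sums below run over the nonzero eigenvalues. For $0<x\le2$ not an eigenvalue, we must show
$$\sum\frac{\lambda^2}{(\lambda-x)^2}>N-1.$$

**Case 1: $4/3\le x\le2$.** For $t=\lambda/x\le3/2$,
$$\frac{t^2}{(t-1)^2}-(8t-3)=\frac{(2t-1)^2(3-2t)}{(t-1)^2}\ge0.$$
So the average of the terms is at least $8\bar\lambda/x-3>1$.

**Case 2: $1/m\le x\le4/3$.** We have $\sum\lambda=N$ and
$$\sum(\lambda-x)^2\le N\big(1/m+(1-x)^2\big)\le N.$$
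By the Cauchy–Schwarz inequality, the required sum is at least $N$.

**Case 3: $x<1/m$.** A term exceeds $1$ whenever $\lambda>x/2$. This settles networks with $\lambda_{\min}\ge1/(2m)$.

For the torus, $m=2d$. Fix all coordinates of the wave vector except one. The eigenvalues on the resulting line are
$$\lambda_l=c+\sigma_l,\qquad\sigma_l=\frac2d\sin^2\frac{\pi l}{n},\qquad-\frac n2<l\le\frac n2,$$
where $c=0$ or $c\ge\sigma_1$. It suffices to show that the terms on each line average more than $1$.

Let $j\ge0$ be the least index with $\lambda_j>x$. Since $x<1/(2d)$, we have $j\le\lceil n/6\rceil<n/2$. All terms with $|l|\ge j$ exceed $1$, which settles $j=0$.

If $j=1$, only $l=0$ remains. Either $\lambda_0$ is the excluded zero eigenvalue, or $x<c+\sigma_1\le2\lambda_0$ and its term exceeds $1$.

If $j\ge2$, then $\lambda_{j-1}/\lambda_j\ge\sigma_{j-1}/\sigma_j\ge(j-1)^2/j^2$. By the Cauchy–Schwarz inequality,
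$$\frac{\lambda_{j-1}}{x-\lambda_{j-1}}+\frac{\lambda_j}{\lambda_j-x}\ge\frac{\sqrt{\lambda_j}+\sqrt{\lambda_{j-1}}}{\sqrt{\lambda_j}-\sqrt{\lambda_{j-1}}}\ge2j-1.$$
The four terms with $l=\pm(j-1),\pm j$ therefore sum to at least $(2j-1)^2$. This exceeds $2j+1$, the number of indices with $|l|\le j$.

## References

Babichenko, S., 2026. Forecasting and manipulating the forecasts of others. arXiv:2603.12140.

Bamieh, B., Jovanović, M.R., Mitra, P., Patterson, S., 2012. Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Automat. Control* 57.

Biane, P., 1997. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.

Dasaratha, K., Golub, B., Hak, N., 2023. Learning from neighbours about a changing state. *Rev. Econ. Stud.* 90. arXiv:1801.02042.

Duren, P.L., 1970. *Theory of $H^p$ Spaces*. Academic Press.

Forstnerič, F., 1988. Polynomial hulls of sets fibered over the circle. *Indiana Univ. Math. J.* 37.

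Frongillo, R., Schoenebeck, G., Tamuz, O., 2011. Social learning in a changing world. *Proc. WINE*.

Huang, M., Caines, P.E., Malhamé, R.P., 2007. Large-population cost-coupled LQG problems with nonuniform agents. *IEEE Trans. Automat. Control* 52.

Huang, M., Zhou, M., 2020. Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach. *IEEE Trans. Automat. Control* 65.

Huo, Z., Takayama, N., 2024. Rational expectations models with higher-order beliefs. *Rev. Econ. Stud.*

Kasa, K., 2000. Forecasting the forecasts of others in the frequency domain. *Rev. Econ. Dyn.* 3.

Lacker, D., Soret, A., 2022. A case study on stochastic games on large graphs in mean field and sparse regimes. *Math. Oper. Res.* 47.

Lasry, J.-M., Lions, P.-L., 2007. Mean field games. *Jpn. J. Math.* 2.

Rajabali, F., Malhamé, R., Bolouki, S., 2026. Continuous aggregative LQG games with delayed discrete observations. arXiv:2605.19134.

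Šnirel'man, A.I., 1972. The degree of a quasi-ruled mapping and a nonlinear Hilbert problem. *Mat. Sb.* 89(131).

Tegling, E., Mitra, P., Sandberg, H., Bamieh, B., 2019. On fundamental limitations of dynamic feedback control in regular large-scale networks. *IEEE Trans. Automat. Control* 64.

Townsend, R.M., 1983. Forecasting the forecasts of others. *J. Polit. Econ.* 91.

Wegert, E., 1992. *Nonlinear Boundary Value Problems for Holomorphic Functions and Singular Integral Equations*. Akademie Verlag.

Xiao, L., Boyd, S., Kim, S.-J., 2007. Distributed average consensus with least-mean-square deviation. *J. Parallel Distrib. Comput.* 67.
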